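# Testing Simultaneous Diagonalizability of Two Asymmetric Matrices Is Computationally Hard in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the computational cost of testing whether two possibly asymmetric $d\times d$ matrices share their eigenvectors. The matrices have bounded norm and distinct real eigenvalues, and they are observed with Gaussian noise. The likelihood ratio test detects every alternative at distance $\varepsilon$ from the null with $O(d^2/\varepsilon^2)$ samples. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time test does so uniformly with any sample size polynomial in $d$ and $1/\varepsilon$. The result follows from a theorem on almost commuting matrices: for absolute constants $c,C_0>0$, it is NP-hard to decide whether a bounded pair lies within $d^{-c\log d}$ of a simultaneously diagonalizable pair, or at least $d^{-C_0}$ away from every commuting pair. The barrier extends to multi-sample tests and to joint diagonalization algorithms. Against alternatives that are separated from the commuting pairs and have polynomially conditioned eigenvectors, a commutator-based test succeeds with polynomially many samples.

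## 1. Introduction

Shared eigenvectors reduce a comparison of several matrices to a comparison of their eigenvalues. Xu, Düker and Matteson (2021) developed tests for this structure that do not require symmetry, and applied them to vector autoregressions and Markov chains. Their theory holds the dimension fixed. Their simulations show that it breaks down as the dimension grows, and they leave the high-dimensional problem open. This paper asks whether an efficient solution can exist in the generality they consider.

Given noisy estimates of $M_1,M_2\in\mathbb R^{d\times d}$, we test

$$
H_0:\quad V^{-1}M_1V\ \text{ and }\ V^{-1}M_2V\ \text{ are diagonal for some invertible }V\in\mathbb R^{d\times d}. \tag{1.1}
$$

Without noise the problem is elementary. Two matrices that are diagonalizable over $\mathbb R$ satisfy (1.1) exactly when $[M_1,M_2]=M_1M_2-M_2M_1$ vanishes. One might therefore expect a suitably weighted commutator to give a good test in high dimensions. We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficiently computable statistic has uniform level and power with a polynomial sample size. This holds for just two matrices, with independent Gaussian noise of known variance.

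Earlier statistical work mostly concerns symmetric matrices. Flury (1984) introduced common principal components, Schwartzman, Mascarenhas and Taylor (2008) studied Gaussian symmetric matrices, and Tsukuda and Matsuura (2020) proposed a high-dimensional test for covariance matrices.

In matrix analysis, Rosenthal (1969) asked whether almost commuting matrices are near commuting ones. For bounded matrices of a fixed size the answer is positive (Luxemburg and Taylor, 1970). Pearcy and Shields (1979) gave a bound polynomial in the dimension when one matrix is self-adjoint. For two self-adjoint matrices, dimension-free results are due to Lin (1997), Kachkovskiy and Safarov (2016), and Bansil and Kachkovskiy (2026), among others.

On the algebraic side, Motzkin and Taussky (1955) showed that every commuting complex pair is a limit of simultaneously diagonalizable pairs. Ganesh, Koiran and Oliveira (2026) made this quantitative. Sethuraman and Šivic (2009) showed that jet schemes of commuting pairs are reducible in large dimensions, so infinitesimal solutions of the commutation equation need not come from exact ones. We know of no earlier result showing that the distance to commuting pairs is hard to approximate.

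Computational lower bounds in statistics commonly rest on average-case conjectures such as planted clique (Berthet and Rigollet, 2013). Ours rests on a worst-case assumption, as do those of Zhang, Wainwright and Jordan (2014) and Blanc et al. (2025) for other problems. Conlon et al. (2026) prove an NP-hardness result in quantum estimation through commuting completions of Hermitian families.

### 1.1. Implications

Any high-dimensional theory for (1.1) that promises efficient tests and polynomial sample sizes needs an assumption beyond distinct real eigenvalues. Proposition 3.2 shows that a bound on the eigenvector condition number removes the barrier proved here. The same caution applies to joint diagonalization routines, such as those of André, Luciani and Moreau (2020), which supply the eigenvectors for multi-sample tests. Our statements concern uniform guarantees, and they do not contradict pointwise asymptotics in fixed dimension.

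### 1.2. Organization

Section 2 fixes the model. Section 3 states the two-sample results, and Section 4 treats several samples and estimation. Section 5 constructs the hard pairs, and Section 6 concludes. Proofs are collected in Appendix A, with auxiliary lemmas in Appendix B.

## 2. Preliminaries

### 2.1. Notation

For a pair $M=(M_1,M_2)$, let $\|M\|^2=\|M_1\|_F^2+\|M_2\|_F^2$, and let $\operatorname{dist}$ be the corresponding distance. We write $\mathcal S_d$ for the real pairs satisfying (1.1), and $\mathcal C_d$ for all commuting pairs of complex $d\times d$ matrices. Since $\mathcal S_d\subset\mathcal C_d$,

$$
\operatorname{dist}(M,\mathcal C_d)\le\operatorname{dist}(M,\mathcal S_d).
$$

Standard basis vectors are denoted by $\mathbf e_i$. The error levels $\alpha,\beta>0$ are fixed, with $\alpha+\beta<1$.

### 2.2. Assumptions

**Assumption 1.** We observe $A_i=M_i+n^{-1/2}W_i$ for $i=1,2$, where all entries of $W_1,W_2$ are independent standard normal variables.

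**Assumption 2.** The pair $M$ belongs to the set $\Theta_d$ of real pairs with $\|M\|\le1$ in which each matrix has $d$ distinct non-zero real eigenvalues.

Assumption 1 describes the means of $n$ Gaussian observations. It is a special case of the sampling model of Xu, Düker and Matteson (2021), and Assumption 2 includes their strongest spectral condition. A lower bound in this model also holds in every larger one.

### 2.3. Model of computation

A *polynomial-time test* is a randomized algorithm that reads $d$, $n$ and polynomially many binary digits of the entries of $A=(A_1,A_2)$, and runs in time polynomial in $d$ and $n$. Polynomial-time estimators are defined in the same way. The hypothesis $\mathrm{NP}\not\subseteq\mathrm{BPP}$ says that NP-complete problems have no randomized polynomial-time algorithm.

## 3. Two-sample test

We begin with two elementary benchmarks. Put $r_n=d\sqrt{2/(n\min\{\alpha,\beta\})}$.

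### 3.1. Likelihood ratio test

The likelihood ratio statistic for $\mathcal S_d$ against an unrestricted alternative is $n\operatorname{dist}(A,\mathcal S_d)^2$.

**Proposition 3.1.** *Suppose Assumption 1. The test that rejects when $\operatorname{dist}(A,\mathcal S_d)>r_n$ has type I error at most $\alpha$. Its type II error is at most $\beta$ whenever*

$$
\operatorname{dist}(M,\mathcal S_d)\ge\varepsilon\qquad\text{and}\qquad n>\frac{8d^2}{\varepsilon^2\min\{\alpha,\beta\}}.
$$

### 3.2. Commutator-based test

The next statement adapts the argument of Pearcy and Shields (1979).

**Proposition 3.2.** *Suppose Assumptions 1 and 2. Let $0<\varepsilon\le1\le\kappa$ and $n\ge C_{\alpha,\beta}\,\kappa^6d^5/\varepsilon^4$, for a sufficiently large constant $C_{\alpha,\beta}$. The test that rejects when $\|[A_1,A_2]\|_F>3r_n$ has type I error at most $\alpha$. Its type II error is at most $\beta$ whenever $\operatorname{dist}(M,\mathcal C_d)\ge\varepsilon$ and $M_1$ has an eigenvector matrix with condition number at most $\kappa$.*

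### 3.3. Polynomial-time tests

Our main result shows that the speed of the second test cannot be combined with the uniformity of the first.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Suppose Assumptions 1 and 2, and suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every fixed positive integer $K$, there is no polynomial-time test that, with $n=d^K$ and for all large $d$, has both*

1. *type I error at most $\alpha$ at every $M\in\Theta_d\cap\mathcal S_d$, and*
2. *type II error at most $\beta$ at every $M\in\Theta_d$ with $\operatorname{dist}(M,\mathcal C_d)\ge d^{-C_0}$.*

The alternatives here are separated from all complex commuting pairs. The difficulty therefore does not come from requiring $V$ to be real. Its source is the following deterministic fact.

**Theorem 3.2.** *There are absolute constants $c,C_0>0$ such that it is NP-hard to distinguish, for a rational pair $M$ with $\|M\|\le1$, between*

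$$
\operatorname{dist}(M,\mathcal S_d)\le d^{-c\log d}\qquad\text{and}\qquad \operatorname{dist}(M,\mathcal C_d)\ge d^{-C_0}.
$$

*Moreover, for every fixed $K$, it is NP-hard to approximate either distance within a factor $2^{d^K}$.*

**Remark 3.1.** The Frobenius and operator norms differ by a factor of at most $\sqrt d$. Both theorems therefore also hold for operator norm distances, with different constants.

### 3.4. Summary of the two-sample results

At separation $d^{-C_0}$, the likelihood ratio test needs only $O(d^{2C_0+2})$ samples. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no fixed power of $d$ suffices for a polynomial-time test. By Proposition 3.2, the alternatives responsible for this gap have eigenvector condition numbers that are not polynomially bounded.

## 4. Multi-sample test and common eigenvectors

The definitions of Section 2 extend directly to $p$-tuples of matrices.

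**Corollary 4.1.** *Theorem 3.1 holds for tuples of any fixed length $p\ge2$.*

A joint diagonalization algorithm returns an invertible $\widehat V$ and diagonal matrices $\widehat D_i$. The fitted matrices $\widehat V\widehat D_i\widehat V^{-1}$ commute, so the next result applies to them.

**Corollary 4.2.** *Suppose Assumptions 1 and 2, and suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix a positive integer $K$ and let $n=d^K$. No polynomial-time estimator returns, for all large $d$ and all $M\in\Theta_d\cap\mathcal S_d$, a rational commuting pair within $d^{-C_0}/2$ of $M$ with probability at least $2/3$.*

## 5. Construction of the hard pairs

Two matrices commute exactly when

$$
\begin{pmatrix}B_1-x&B_2-y\end{pmatrix}\begin{pmatrix}B_2-y\\-(B_1-x)\end{pmatrix}=0
$$

as polynomials in $x,y$. This is the Koszul identity used in Taylor's (1970) joint spectrum. We build a pair such that, for any nearby commuting pair, this identity produces a polynomial row and a polynomial column that are almost orthogonal. Small auxiliary blocks force the row and the column to encode a solution of an NP-complete problem. Conversely, a solution can be inserted through a much smaller perturbation, because long shift blocks attenuate it.

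The passage from polynomial relations to commuting multiplication matrices is a standard device of computational algebra; see Mourrain (1999).

### 5.1. A bilinear system

An instance of positive 1-in-3 SAT is a list of triples from $\{1,\dots,N\}$. It is satisfiable if signs can be assigned so that every triple contains exactly one $+1$. Deciding this is NP-complete (Schaefer, 1978). By adding unused variables, we may assume that $N$ is large and that there are at most $N$ triples.

On $\mathbb C^{N+1}$, with coordinates $0,\dots,N$, consider the bilinear forms

$$
w_iw'_j-w_jw'_i\quad(i<j),\qquad w_iw'_i-w_0w'_0\quad(i\ge1),\qquad (w_0+w_a+w_b+w_c)w'_0,
$$

with one form of the last kind for each triple $\{a,b,c\}$. List them as $q_e(w,w')=w^\top S_ew'$ for $1\le e\le E-1$. Define two further forms by $S_0=S_E=\operatorname{diag}(-N,1,\dots,1)$.

A *witness* is a satisfying sign vector, extended by $w_0=1$. It satisfies $q_e(w,w)=0$ for all $0\le e\le E$.

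**Lemma 5.1.** *If the instance is unsatisfiable, then for all $w,w'\in\mathbb C^{N+1}$,*

$$
\max_{0<e<E}|q_e(w,w')|\ge\tfrac1{10}\|w\|_\infty\|w'\|_\infty .
$$

### 5.2. Two polynomial matrices

Let $R=\mathbb R[x,y]$. Degree means total degree unless a variable is named. Define the monic Chebyshev polynomials by $t_0=1$ and $t_j(z+z^{-1})=z^j+z^{-j}$ for $j\ge1$. Put $\tau_{jl}=t_j(x)t_l(y)$. For $g=\sum g_{jl}\tau_{jl}$, let $|g|=\sum|g_{jl}|$. For an array, $|\cdot|$ is the maximum over its entries.

From now on, $a\lesssim b$ means $a\le N^Cb$ for an absolute constant $C$, and $O_*(b)$ denotes an object with $|\cdot|\lesssim b$. The exponents $C$ never depend on the parameter $\theta$ introduced below.

Set

$$
k=\lceil\log_2N\rceil,\qquad s=2k+1,\qquad \ell=sE+k,\qquad \nu=30\ell,\qquad L=\ell+2\nu,
$$

and let $\chi=t_{2\nu}$ and $T=t_\ell\chi$. For $0\le e\le E$, let

$$
\mu_e=t_{se}(x)\,t_{s(E-e)}(y),
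$$

which has degree $\ell-k$. With $m=(E+1)(N+1)$, define the vectors

$$
f(w)=(\mu_ew)_{e=0}^E,\qquad h(w)=(\mu_eS_ew)_{e=0}^E
$$

of length $m$. They satisfy

$$
f(w)^\top h(w')=\sum_{e=0}^E\mu_e^2\,q_e(w,w'). \tag{5.1}
$$

Let $r=m+2$. Writing $f=f(w)$ and $h=h(w)$, define $P_w\in R^{r\times2r}$ and $Q_w\in R^{2r\times r}$ by

$$
P_w=\left(\begin{array}{ccc|ccc}
t_\ell(x)&0&0&t_\ell(y)&-f^\top&0\\
0&T(x)I_m&-\chi(y)h&0&T(y)I_m&0\\
0&0&t_\ell(x)&0&0&t_\ell(y)
\end{array}\right),
$$

$$
Q_w=\left(\begin{array}{ccc}
t_\ell(y)&-\chi(x)f^\top&0\\
0&T(y)I_m&0\\
0&0&t_\ell(y)\\ \hline
-t_\ell(x)&0&0\\
0&-T(x)I_m&h\\
0&0&-t_\ell(x)
\end{array}\right).
$$

Multiplication gives $P_wQ_w=-(f^\top h)\,\mathbf e_1\mathbf e_r^\top$.

Split a vector of length $2r$ in the same way as $(a_1,b_1,c_1\mid a_2,b_2,c_2)$. Split $b_2=(b^0,\dots,b^E)$ further into blocks of length $N+1$. Define polynomial matrices $G$ and $H$ by their action on a row $\Phi$ and a column $\Psi$ with these components:

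$$
\begin{aligned}
\Phi G=\big(&t_\ell(y)a_1-t_\ell(x)a_2,\ \ t_\ell(y)c_1-t_\ell(x)c_2,\ \ b_1,\\
&(\mu_0b^e-\mu_eb^0)_{e=1}^E,\ \ \mu_0a_1+t_\ell(x)(b^0)_0\big),\\[4pt]
H\Psi=\big(&t_\ell(x)a_1+t_\ell(y)a_2,\ \ t_\ell(x)c_1+t_\ell(y)c_2,\ \ b_1,\\
&(\mu_0b^e-\mu_eS_eS_0^{-1}b^0)_{e=1}^E,\ \ \mu_0c_1-t_\ell(y)(S_0^{-1}b^0)_0\big).
\end{aligned}\tag{5.2}
$$

Both lists have the same length, denoted by $r'$. The entries of $G$ and $H$ have degree at most $\ell$ and do not depend on $w$.

The zeros of $\chi$ are $\xi_j=2\cos\big((2j-1)\pi/(4\nu)\big)$ for $1\le j\le2\nu$. Define the grids

$$
Z_+=\{(\xi_i,\xi_j):i,j\text{ odd}\},\qquad Z_-=\{(\xi_i,\xi_j):i,j\text{ even}\}.
$$

Every witness $w$ satisfies

$$
P_wQ_w=0,\qquad P_wG=0\ \text{ on }Z_+,\qquad HQ_w=0\ \text{ on }Z_-. \tag{5.3}
$$

The first identity follows from (5.1). For the second, $G$ annihilates the first and last rows of $P_w$ identically, and the middle rows vanish on the grids. The same reasoning applies to $H$ and the columns of $Q_w$.

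### 5.3. The matrix pair

Put $(T_i,\ell_i)=(t_\ell,\ell)$ for $i\in\{1,r\}$, and $(T_i,\ell_i)=(T,L)$ otherwise. Our matrices act on $\mathcal V_-\oplus\mathcal V\oplus\mathcal V_+$, where

$$
\mathcal V=\bigoplus_{i=1}^r\mathcal V_i\subset R^r,\qquad
\mathcal V_i=\operatorname{span}\{\tau_{jl}\mathbf e_i:0\le j,l<\ell_i\},\qquad
\mathcal V_\pm=\bigoplus_{\zeta\in Z_\pm}\mathbb R^{r'}.
$$

The displayed basis of $\mathcal V$ and the standard bases of $\mathcal V_\pm$ identify this space with $\mathbb R^d$, where $N\le d\lesssim1$. Polynomials act on $\mathcal V_-$ by evaluation at the grid points. The map

$$
\rho:R^{2r}\to\mathcal V_-,\qquad \rho(v)=\big((Hv)(\zeta)\big)_{\zeta\in Z_-},
$$

is then $R$-linear.

Let $w$ be zero or a witness. Given $g\in R^r$, divide each $g_i$ by $T_i(x)$, and divide the remainder by $T_i(y)$. This writes $g=g^\circ+P_0v$ with $g^\circ\in\mathcal V$. Define

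$$
\operatorname{red}_w(g)=g^\circ+\rho(v)-\operatorname{red}_w\big((P_w-P_0)v\big),\qquad \operatorname{red}_w(0)=0. \tag{5.4}
$$

The recursion stops after three rounds, because both halves of $P_w-P_0$ are strictly block upper triangular. It produces a representation $g=\tilde g+P_w\tilde v$ with $\tilde g\in\mathcal V$ and $\operatorname{red}_w(g)=\tilde g+\rho(\tilde v)$.

Define linear maps $X_w,Y_w$ as follows.

* On $\mathcal V_-$, they are multiplication by $x$ and by $y$.
* For $g\in\mathcal V$, set $X_wg=\operatorname{red}_w(xg)$ and $Y_wg=\operatorname{red}_w(yg)$.
* For $\sigma$ in the summand of $\mathcal V_+$ at $\zeta=(\xi,\eta)$, put $\gamma=G(\zeta)\sigma\in\mathbb R^{2r}$. Divide first by $x-\xi$ and then by $y-\eta$ to obtain
$$
P_w\gamma=P_w(\zeta)\gamma+(x-\xi)g_1+(y-\eta)g_2 .
$$
Row $i$ of $P_w$ has degree at most $\ell_i$, so $g_1,g_2\in\mathcal V$. Set
$$
X_w\sigma=\xi\sigma-g_2,\qquad Y_w\sigma=\eta\sigma+g_1-(x-\xi)^{-1}\rho(\gamma). \tag{5.5}
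$$

The inverse in (5.5) exists on $\mathcal V_-$ and is $O_*(1)$, since distinct zeros of $\chi$ are separated by at least a constant times $\nu^{-2}$.

Finally, give $\tau_{jl}\mathbf e_i$ the *weight* $j+l+1-\ell_i$, and give the basis vectors of $\mathcal V_\pm$ weight zero. For $0<\theta\le1$, let $D$ be the diagonal map that multiplies a basis vector of weight $\lambda$ by $\theta^{-\lambda}$. Put

$$
M^w=(\theta DX_wD^{-1},\ \theta DY_wD^{-1}).
$$

An entry leading from weight $\lambda$ to weight $\lambda'$ is thereby multiplied by

$$
\theta^{1+\lambda-\lambda'}. \tag{5.6}
$$

The reduction uses $M^0$, which can be computed without a witness.

**Proposition 5.1.** *If $w$ is zero or a witness, both matrices in $M^w$ have real eigenvalues. If $w$ is a witness, they commute and $\|M^w-M^0\|\lesssim\theta^k$.*

**Proposition 5.2.** *There is an absolute constant $C_1$ such that $\operatorname{dist}(M^0,\mathcal C_d)\ge\theta^2$ whenever the instance is unsatisfiable and $\theta\le N^{-C_1}$.*

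## 6. Conclusions

For two asymmetric matrices, exact commutation is easy to check, and noisy testing needs only polynomially many samples. Nevertheless, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, polynomial time and polynomial sample size cannot be achieved together uniformly over bounded pairs with distinct real eigenvalues.

We did not optimize $C_0$, and the results do not cover a separation that stays constant as $d$ grows. We also do not know whether $d^{-c\log d}$ in Theorem 3.2 can be replaced by $\exp(-d^c)$ while the other threshold remains inverse polynomial. In our argument, the factor $2^{8k}$ in Lemma B.1(d) prevents this.

## Appendix A. Proofs

**Proof of Proposition 3.1.** Since $\mathbb E\|A-M\|^2=2d^2/n$, Markov's inequality gives

$$
\mathbb P(\|A-M\|>r_n)\le\min\{\alpha,\beta\}.
$$

The distance to $\mathcal S_d$ is 1-Lipschitz, and the condition on $n$ says that $\varepsilon>2r_n$. ∎

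**Proof of Proposition 3.2.** Write $M_1=V\Lambda V^{-1}$ with $\Lambda$ real diagonal and $V$ of condition number at most $\kappa$. Put $B=V^{-1}M_2V$ and $\delta=\|[M_1,M_2]\|_F$, so that $\|[\Lambda,B]\|_F\le\kappa\delta$.

For $t>0$, split the ordered eigenvalues into clusters at the gaps exceeding $t$. Making $\Lambda$ constant on each cluster costs at most $d^{3/2}t$. Deleting the entries of $B$ between clusters costs at most $\kappa\delta/t$. The resulting matrices commute. Transforming back and optimizing over $t$ gives

$$
\operatorname{dist}(M,\mathcal C_d)\le2\kappa^{3/2}d^{3/4}\delta^{1/2}.
$$

For large $C_{\alpha,\beta}$ we thus have $r_n\le1$, and $\delta>6r_n$ under the stated alternative. Finally, for any $M\in\Theta_d$, the event $\|A-M\|\le r_n$ implies

$$
\|[A_1,A_2]-[M_1,M_2]\|_F\le2r_n+r_n^2\le3r_n .\qquad∎
$$

**Proof of Lemma 5.1.** Put $U_{ij}=w_iw'_j$ and normalize so that $\max|U_{ij}|=1$. Suppose that all the forms have modulus at most $\delta=1/10$. The identity $U_{ij}U_{ji}=U_{ii}U_{jj}$ gives $|U_{ij}^2-U_{00}^2|\le3\delta$ for all $i,j$. Hence $|U_{00}|^2\ge1-3\delta$, and there are signs $\sigma_i$ with

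$$
|U_{i0}-\sigma_iU_{00}|\le3\delta/|U_{00}|.
$$

For every triple it follows that

$$
|1+\sigma_a+\sigma_b+\sigma_c|\le\frac{10\delta}{1-3\delta}<2 .
$$

The left side is an even integer, so it vanishes. The signs therefore satisfy the instance, a contradiction. ∎

**Proof of Proposition 5.1.**

*Eigenvalues.* Both $X_w$ and $Y_w$ are block triangular in the order $\mathcal V_-,\mathcal V_1,\dots,\mathcal V_r,\mathcal V_+$. Their diagonal blocks on $\mathcal V_\pm$ are real diagonal matrices. Their diagonal blocks on $\mathcal V_i$ are annihilated by $T_i$, whose zeros are real.

*Commutation.* Let $w$ be a witness. We first show that

$$
g\in\mathcal V,\quad g+P_wv=0\quad\Longrightarrow\quad g=0,\quad v\in Q_wR^r. \tag{A.1}
$$

Proceed downward from $i=r$, assuming that $v_j=v_{r+j}=0$ for $i<j\le r$. Coordinate $i$ reads

$$
g_i+T_i(x)v_i+T_i(y)v_{r+i}=0.
$$

As $g_i$ has degree less than $\ell_i$ in each variable, it vanishes. By coprimality, $(v_i,v_{r+i})=a\,(T_i(y),-T_i(x))$ for some $a\in R$. Subtracting $aQ_w\mathbf e_i$ from $v$ removes these two entries. It preserves $P_wv$ by (5.3), and it preserves the zeros already obtained. This proves (A.1).

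By (5.3), $\rho$ vanishes on $Q_wR^r$. Together with (A.1), this shows that

$$
\operatorname{red}_w(g+P_wv)=g+\rho(v)\qquad\text{for all }g\in\mathcal V,\ v\in R^{2r}.
$$

Consequently $X_w\operatorname{red}_w(g)=\operatorname{red}_w(xg)$ and $Y_w\operatorname{red}_w(g)=\operatorname{red}_w(yg)$ for all $g\in R^r$. Hence the maps commute on $\mathcal V$, and they clearly commute on $\mathcal V_-$. For $\sigma$ as in (5.5),

$$
\begin{aligned}
[X_w,Y_w]\sigma&=(X_w-\xi)g_1+(Y_w-\eta)g_2-\rho(\gamma)\\
&=\operatorname{red}_w\big(P_w\gamma-P_w(\zeta)\gamma\big)-\rho(\gamma)=-P_w(\zeta)G(\zeta)\sigma .
\end{aligned}
$$

This vanishes by (5.3).

*Distance.* Each column of $X_w$ and $Y_w$ arises from a bounded number of divisions and matrix multiplications. By Lemma B.1, all entries are $O_*(1)$.

Extend the weight formula to all $\tau_{jl}\mathbf e_i$, and say that a vector has weight at most $\lambda$ if all its terms do. If $g\in R^r$ has weight at most $\lambda$, then in (5.4) so does $g^\circ$, and $\deg v\le\lambda-1$. In particular, $\rho(v)$ can be non-zero only if $\lambda\ge1$. The columns of $P_w-P_0$ have weight at most $1-k$, so $(P_w-P_0)v$ has weight at most $\lambda-k$.

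It follows that $\operatorname{red}_w$ does not increase weights, and that $\operatorname{red}_w-\operatorname{red}_0$ lowers them by at least $k$. Likewise, replacing $0$ by $w$ changes $g_1,g_2$ in (5.5) by terms of weight at most $-k$. Thus $X_w-X_0$ and $Y_w-Y_0$ send weight $\lambda$ to weights at most $\lambda+1-k$. Now (5.6) gives $\|M^w-M^0\|\lesssim\theta^k$. ∎

**Proof of Proposition 5.2.** Suppose that $B=(B_1,B_2)\in\mathcal C_d$ and $\|B-M^0\|\le\theta^2$. Polynomials may now have complex coefficients. We use the smallness of $\theta$ finitely many times, and this determines $C_1$. For a row or column $u$ and a basis vector $v$, we write $u(v)$ for the corresponding entry.

*Step 1: the leading terms of $B$.* Let $J_1$ send $\tau_{jl}\mathbf e_i$ to $\tau_{j+1,l}\mathbf e_i$, or to zero if $j=\ell_i-1$. Let $J_2$ shift the second index in the same way. Both maps vanish on $\mathcal V_\pm$. They are exactly the parts of $X_0,Y_0$ that raise the weight, so

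$$
B_1=J_1+O_*(\theta),\qquad B_2=J_2+O_*(\theta). \tag{A.2}
$$

Single out the basis vectors

$$
o_i=\tau_{\ell_i-1,0}\,\mathbf e_i,\qquad o_{r+i}=\tau_{0,\ell_i-1}\,\mathbf e_i\qquad(1\le i\le r),
$$

all of weight zero. For $w=0$, the weight-zero parts of $g_1$ and $g_2$ in (5.5) are $\sum_{i\le r}\gamma_io_i$ and $\sum_{i\le r}\gamma_{r+i}o_{r+i}$. Their other terms have negative weight. A basis vector $\sigma\in\mathcal V_+$ at $\zeta=(\xi,\eta)$ therefore satisfies

$$
\begin{aligned}
\theta^{-1}B_1\sigma&=\xi\sigma-\sum_{i\le r}\gamma_{r+i}o_{r+i}+O_*(\theta),\\
\theta^{-1}B_2\sigma&=\eta\sigma+\sum_{i\le r}\gamma_io_i+\sigma_-+O_*(\theta),
\end{aligned}\tag{A.3}
$$

where $\gamma=G(\zeta)\sigma$, and $\sigma_-\in\mathcal V_-$ is $O_*(1)$. For a basis vector $\sigma\in\mathcal V_-$, the same formulas hold with only the first term and the error term.

We also need the rows. The component of $X_0\tau_{\ell_i-1,l}\mathbf e_i$ in $\mathcal V_-$ is $\rho(t_l(y)\mathbf e_i)$, and it is scaled by $\theta^{1+l}$. The other basis vectors of $\mathcal V$ have no such component. The situation for $Y_0$ is symmetric. Let $u$ be a column with $|u|\le1$, with component $u_\zeta$ at $\zeta$ and component $u_+$ in $\mathcal V_+$. For $\zeta=(\xi,\eta)\in Z_-$,

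$$
\begin{aligned}
\theta^{-1}(B_1u)_\zeta&=\xi u_\zeta+H(\zeta)\sum_{i\le r}u(o_i)\mathbf e_i+O_*(\theta),\\
\theta^{-1}(B_2u)_\zeta&=\eta u_\zeta+H(\zeta)\sum_{i\le r}u(o_{r+i})\mathbf e_{r+i}+O_*(\theta+|u_+|).
\end{aligned}\tag{A.4}
$$

For $\zeta\in Z_+$, the right sides are $\xi u_\zeta+O_*(\theta)$ and $\eta u_\zeta+O_*(\theta)$.

*Step 2: a polynomial row.* For a row $u$ of $d$ polynomials of degree at most $\ell$, put

$$
\varphi_1=u(B_1-\theta x),\qquad\varphi_2=u(B_2-\theta y).
$$

Commutation gives

$$
\varphi_1(B_2-\theta y)=\varphi_2(B_1-\theta x). \tag{A.5}
$$

Let $\Pi$ delete the terms $\tau_{jl}$ with $j+l>\ell$. Let $\partial\tau_{jl}=\tau_{j-1,l}$ for $j\ge1$, and $\partial\tau_{0l}=0$. We choose $u$ through the following linear system, which has one polynomial equation for each basis vector:

$$
\begin{aligned}
&u(\mathbf e_1)=1,\qquad u(\mathbf e_i)=0&&(1<i\le r),\\
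&\Pi\varphi_1(\tau_{jl}\mathbf e_i)=0&&(j<\ell_i-1),\\
&\Pi\varphi_2(\tau_{0l}\mathbf e_i)=0&&(l<\ell_i-1),\\
&-\theta^{-1}\partial\varphi_1(v)=0&&(v\text{ a basis vector of }\mathcal V_\pm).
\end{aligned}\tag{A.6}
$$

To solve it, use the norm $|g|_\theta=\sum|g_{jl}|\theta^{-j-l}$. In this norm:

* multiplication by $\theta x$ or $\theta y$ has norm at most $1+2\theta^2$;
* $\Pi$ and $\theta^{-1}\partial$ have norm at most one;
* $g\mapsto\partial(xg)$ differs from the identity by at most $\theta^2$.

By (A.2), the operator on the left of (A.6) is therefore within $\lesssim\theta$ of an operator $\mathcal L$ with components

$$
u(\mathbf e_i),\qquad
u(\tau_{j+1,l}\mathbf e_i)-\Pi\big(\theta x\,u(\tau_{jl}\mathbf e_i)\big),\qquad
u(\tau_{0,l+1}\mathbf e_i)-\Pi\big(\theta y\,u(\tau_{0l}\mathbf e_i)\big),\qquad u(v).
$$

This operator is inverted by substitution along paths of length less than $2L$. Hence

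$$
\|\mathcal L^{-1}\|\le2L(1+2\theta^2)^{2L}\lesssim1 .
$$

A Neumann series now solves (A.6). The solution satisfies $|u-u^0|_\theta\lesssim\theta$, where $u^0$ solves the same system for $\mathcal L$. The row $u^0$ is supported on $\mathcal V_1$, has $|u^0|_\theta\lesssim1$, and satisfies $u^0(o_1)=(\theta x)^{\ell-1}$.

It follows that

$$
|\varphi_1|_\theta+|\varphi_2|_\theta\lesssim1,\qquad
|\varphi_1(o_1)+(\theta x)^\ell|_\theta\lesssim\theta,\qquad
|\varphi_1(o_r)|_\theta\lesssim\theta .
$$

In particular, the coefficient of $\tau_{\ell0}$ in $\varphi_1(o_1)$ has modulus at least $\theta^\ell/2$. We return to the norm $|\cdot|$ and rescale $u$ so that $\max\{|\varphi_1|,|\varphi_2|\}=1$. The scaling factor is at most $2\theta^{-\ell}$, which gives:

**(F1)** The terms of degree $\ell+1$ in $\varphi_1,\varphi_2$ are $O_*(\theta)$. So are the terms of degree $\ell$ in $\varphi_1(o_r)$.

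*Step 3: the support of the row and its constraints.* Define

$$
\Phi=\big(\varphi_1(o_1),\dots,\varphi_1(o_r)\mid\varphi_2(o_{r+1}),\dots,\varphi_2(o_{2r})\big).
$$

By (A.6) and (F1), we have $\varphi_1(\tau_{jl}\mathbf e_i)=O_*(\theta)$ for $j<\ell_i-1$, and $\varphi_2(\tau_{0l}\mathbf e_i)=O_*(\theta)$ for $l<\ell_i-1$. Equations (A.2) and (A.5) give

$$
\varphi_1J_2=\varphi_2J_1+O_*(\theta).
$$

Applied to $\tau_{\ell_i-1,l}\mathbf e_i$ with $l<\ell_i-1$, this shows that $\varphi_1(\tau_{\ell_i-1,l+1}\mathbf e_i)=O_*(\theta)$. Applied to $\tau_{jl}\mathbf e_i$ with $j<\ell_i-1$, it shows that $\varphi_2(\tau_{j+1,l}\mathbf e_i)=O_*(\theta)$. Thus:

**(F2)** All entries of $\varphi_1,\varphi_2$ on $\mathcal V$, apart from those listed in $\Phi$, are $O_*(\theta)$.

Now let $v$ be a basis vector of $\mathcal V_\pm$ at $\zeta=(\xi,\eta)$, and put

$$
\Delta_v=(\eta-y)\varphi_1(v)-(\xi-x)\varphi_2(v).
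$$

By (A.6), $\varphi_1(v)$ depends only on $y$. Setting $x=\xi$ and using Lemma B.1(b), first for $\varphi_1(v)$ and then for $\varphi_2(v)$, gives

$$
|\varphi_1(v)|+|\varphi_2(v)|\lesssim|\Delta_v|. \tag{A.7}
$$

Apply (A.5) to $v$ and divide by $\theta$. For $v\in\mathcal V_-$ we obtain $\Delta_v=O_*(\theta)$, so $\varphi_1,\varphi_2$ are $O_*(\theta)$ on $\mathcal V_-$. For $v\in\mathcal V_+$, (A.3) then gives

$$
\Delta_v+\Phi\,G(\zeta)v=O_*(\theta). \tag{A.8}
$$

By (A.7), the entries on $\mathcal V_+$ are $O_*(|\Phi|+\theta)$. The normalization in Step 2 now forces $|\Phi|\gtrsim1$.

Since $\Delta_v(\zeta)=0$, evaluating (A.8) at $\zeta$ shows that $\Phi G$ is $O_*(\theta)$ on $Z_+$. Its degree is at most $2\ell+1$, so Lemma B.1(c) applies. We have proved:

**(F3)** The rows $\varphi_1,\varphi_2$ are $O_*(\theta)$ on $\mathcal V_-$. Moreover, $|\Phi|\gtrsim1$ and $\Phi G=O_*(\theta)$.

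*Step 4: a polynomial column.* The proofs of (F1), (F2) and (A.7) used only commutation and (A.2). Reversing both indices within each $\mathcal V_i$ turns $J_1^\top,J_2^\top$ into $J_1,J_2$, and exchanges $o_i$ with $o_{r+i}$. We may therefore repeat the construction for $B_1^\top,B_2^\top$, with the roles of $\mathcal V_1$ and $\mathcal V_r$ exchanged. This gives a polynomial column $u'$ and

$$
\psi_1=(B_2-\theta y)u',\qquad\psi_2=-(B_1-\theta x)u',\qquad\max\{|\psi_1|,|\psi_2|\}=1 .
$$

Put

$$
\Psi=\big(\psi_1(o_1),\dots,\psi_1(o_r)\mid\psi_2(o_{r+1}),\dots,\psi_2(o_{2r})\big)^\top .
$$

The following are $O_*(\theta)$: all terms of degree $\ell+1$, the terms of degree $\ell$ in $\psi_2(o_{r+1})$, and all entries on $\mathcal V$ not listed in $\Psi$. The entries of $\psi_2$ on $\mathcal V_\pm$ depend only on $y$.

Consider the identity

$$
(B_1-\theta x)\psi_1+(B_2-\theta y)\psi_2=0.
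$$

Its rows in $\mathcal V_+$, together with the argument for (A.7), show that $\psi_1,\psi_2$ are $O_*(\theta)$ on $\mathcal V_+$. By (A.4), its rows at $\zeta\in Z_-$ then read

$$
(\xi-x)(\psi_1)_\zeta+(\eta-y)(\psi_2)_\zeta+H(\zeta)\Psi=O_*(\theta).
$$

Arguing as after (A.8), we obtain $|\Psi|\gtrsim1$ and $H\Psi=O_*(\theta)$.

Finally, $\varphi_1\psi_1+\varphi_2\psi_2=u[B_1,B_2]u'=0$. The rows are small on $\mathcal V_-$, the columns are small on $\mathcal V_+$, and (F2) controls $\mathcal V$. Hence

$$
\Phi\Psi=O_*(\theta). \tag{A.9}
$$

*Step 5: decoding.* Delete the terms of degree $\ell+1$ from $\Phi$ and $\Psi$. All preceding estimates on them remain valid. Split $\Phi$ as in (5.2), and use $\Phi G=O_*(\theta)$ together with Lemma B.1(b).

First, write $c_1=\lambda t_\ell(x)+c^\circ$, where $c^\circ$ has degree less than $\ell$ in $x$. The constant $\lambda$ is $O_*(\theta)$ by (F1). The remainder of $t_\ell(y)c_1-t_\ell(x)c_2$ modulo $t_\ell(x)$ is $t_\ell(y)c^\circ$. Thus $c^\circ$, $c_1$ and $c_2$ are $O_*(\theta)$. So is $b_1$, which is part of $\Phi G$.

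Next, recall that $\mu_0=t_{sE}(y)$ and $\mu_E=t_{sE}(x)$. Divide $b^0$ by $\mu_0$ to write

$$
b^0=-\mu_0w+b^\circ,
$$

where $w$ is now a vector of polynomials of degree at most $\ell-sE=k$. The remainder of $\mu_0b^E-\mu_Eb^0$ modulo $\mu_0$ is $-\mu_Eb^\circ$, so $b^\circ=O_*(\theta)$. The constraints on the blocks $b^e$ then give

$$
b_2=-f(w)+O_*(\theta).
$$

The last and first entries of $\Phi G$ give $|a_1|+|a_2|\lesssim|w|+\theta$. Since $|\Phi|\gtrsim1$, we conclude that $|w|\gtrsim1$.

The same argument applies to $\Psi$ and $H$, with the first and last blocks exchanged. Here the terms of degree $\ell$ in $a_2$ are small. It follows that the components $a_1,a_2,b_1$ of $\Psi$ are $O_*(\theta)$. Its component $b_2$ equals $h(w')+O_*(\theta)$, where $\deg w'\le k$ and $|w'|\gtrsim1$. By (5.1) and (A.9),

$$
\sum_{e=0}^E\mu_e^2\,q_e(w,w')=O_*(\theta). \tag{A.10}
$$

Substitute $x=z_1+z_1^{-1}$ and $y=z_2+z_2^{-1}$. The exponents of $\mu_e^2$ lie in

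$$
\{0,\pm2se\}\times\{0,\pm2s(E-e)\}\subset(2s\mathbb Z)^2 .
$$

For $0<e<E$, the exponent $(2se,2s(E-e))$ has coefficient one in $\mu_e^2$ and occurs in no other $\mu_{e'}^2$. The exponents of each $q_e(w,w')$ lie in $[-2k,2k]^2$, and $2s>4k$. Every Laurent coefficient of $q_e(w,w')$ with $0<e<E$ is therefore a Laurent coefficient of the sum in (A.10). Consequently

$$
\max_{0<e<E}\ \sup_{[-2,2]^2}|q_e(w,w')|\lesssim\theta .
$$

Choose coordinates with $|w_i|\gtrsim1$ and $|w'_j|\gtrsim1$. Since $2^k\le2N$, Lemma B.1(d) gives a point $\zeta\in[-2,2]^2$ with $|w_i(\zeta)w'_j(\zeta)|\gtrsim1$. Lemma 5.1, applied to $w(\zeta)$ and $w'(\zeta)$, yields $1\lesssim\theta$. This is a contradiction when $C_1$ is large. ∎

**Proof of Theorem 3.2.** Take $C_1$ to be a large integer and $\theta=N^{-C_1}$. By (A.2), which also holds for $M^0$, and by Proposition 5.1, we have $\|M^w\|\le\sqrt{2d}+1\le d/2$ when $w$ is zero or a witness.

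The entries of $M^0$ arise from cosines of rational multiples of $\pi$ and the explicit operations of Section 5. They can be computed to any polynomial number of bits in polynomial time. The reduction outputs a rational pair $\widetilde M$ with

$$
\|\widetilde M-M^0/d\|\le\theta^k/d .
$$

If the instance is satisfiable, Proposition 5.1 and Lemma B.2 give $\operatorname{dist}(\widetilde M,\mathcal S_d)\lesssim\theta^k$. Otherwise, Proposition 5.2 gives $\operatorname{dist}(\widetilde M,\mathcal C_d)\ge\theta^2/(2d)$. Since $k\ge\log_2N$ and $N\le d\le N^{O(1)}$, the first assertion follows. Here $C_0$ is chosen so that $d^{-C_0}\le\theta^2/(2d)$.

For the second assertion, we may assume that $K$ is a positive integer. The dimension does not depend on $\theta$, so we can take $\theta=2^{-d^{K+1}}$ instead. The reduction still runs in polynomial time. The ratio between the two distance bounds is $\gtrsim\theta^{-1}$, which exceeds $2^{2d^K}$ for large $N$. Both bounds apply to both distances, because $\mathcal S_d\subset\mathcal C_d$. ∎

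**Proof of Theorem 3.1.** Use the reduction above with $\theta=N^{-C_1}$. After decreasing $c$, we claim that there is $M^*\in\Theta_d$ with

$$
\|M^*-\widetilde M\|\le d^{-c\log d}
$$

such that $M^*\in\mathcal S_d$ if the instance is satisfiable, and $\operatorname{dist}(M^*,\mathcal C_d)\ge d^{-C_0}$ otherwise.

In the satisfiable case, apply Lemma B.2 to $M^w/d$. In the unsatisfiable case, $M^0/d$ is at distance at least $2d^{-C_0}$ from $\mathcal C_d$. Each of its matrices has real eigenvalues and is therefore triangularizable over $\mathbb R$. An arbitrarily small change of the two triangular forms makes the eigenvalues distinct and non-zero. This proves the claim.

Suppose that a test as in the theorem exists, and run it on $\widetilde M+n^{-1/2}W$ with $n=d^K$. The digits it reads can be sampled in polynomial time, up to total variation error $o(1)$. The total variation distance between the Gaussian laws centered at $\widetilde M$ and at $M^*$ is at most

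$$
\tfrac12\sqrt n\,\|\widetilde M-M^*\|\le d^{K/2-c\log d}=o(1).
$$

The test thus rejects with probability at most $\alpha+o(1)$ on satisfiable instances, and at least $1-\beta-o(1)$ on unsatisfiable ones. As $\alpha+\beta<1$, a constant number of repetitions decides satisfiability with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

**Proof of Corollary 4.1.** In the preceding proof, append $p-2$ zero matrices to $\widetilde M$. Append arbitrarily small non-zero multiples of $M_1^*$ to $M^*$. This preserves the null hypothesis and Assumption 2, and it cannot decrease the distance to commuting tuples. ∎

**Proof of Corollary 4.2.** Run the estimator on the simulated data from the proof of Theorem 3.1. Check in exact arithmetic whether its output commutes and lies at distance less than $d^{-C_0}$ from $\widetilde M$. This happens with probability at least $2/3-o(1)$ for a satisfiable instance, and never for an unsatisfiable one. ∎

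## Appendix B. Auxiliary results

Write $\|g\|_\infty$ for the supremum of $|g(x,y)|$ on $[-2,2]^2$.

**Lemma B.1.** *Let $g,g'$ be complex polynomials of degree $\lesssim1$.*

*(a) We have $|gg'|\le9|g||g'|$, $\|g\|_\infty\le4|g|$ and $|g|\lesssim\|g\|_\infty$.*

*(b) Let $F$ be $t_a(x)$ with $1\le a\lesssim1$, or $T(x)$, or $x-\xi$ with $\xi\in[-2,2]$, or one of these polynomials in $y$. The quotient and remainder of $g$ on division by $F$ are $O_*(|g|)$. In particular, $|g|\lesssim|Fg|$.*

*(c) If $\deg g\le3\ell$, then $\|g\|_\infty\le2\max_{\zeta\in Z}|g(\zeta)|$ for $Z=Z_+$ and for $Z=Z_-$.*

*(d) If $\deg g,\deg g'\le k$, then $|g||g'|\le2^{8k}\|gg'\|_\infty$.*

**Proof.** For $a,j\ge1$,

$$
t_at_j=t_{a+j}+t_{|a-j|}, \tag{B.1}
$$

where the last term is replaced by $2$ if $a=j$. This gives the product bound in (a). The other two bounds follow by viewing $g(2\cos\phi_1,2\cos\phi_2)$ as a Fourier series.

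For division by $t_a$, solve (B.1) for $t_{a+j}$ and iterate. Each step leaves a single term of lower index, so the quotient and remainder of $t_i$ have norm $O(i+1)$. Division by $T$ consists of two such divisions. On division by $x-\xi$, the remainder of $t_i$ is $t_i(\xi)$, and the quotient is bounded on $[-2,2]$ by $\|t_i'\|_\infty\le i^2$. Together with (a), this proves (b).

For (c), every point of $[0,\pi]^2$ is within $3\pi/(4\nu)$, in each coordinate, of the angles of a point of $Z$. By Bernstein's inequality, both partial derivatives of $g(2\cos\phi_1,2\cos\phi_2)$ are bounded by $3\ell\|g\|_\infty$. The claim follows from $2\cdot3\ell\cdot3\pi/(4\nu)<1/2$.

For (d), consider

$$
\hat g=(z_1z_2)^k\,g(z_1+z_1^{-1},z_2+z_2^{-1}),
$$

which has degree at most $2k$ in each variable. The Mahler measure $\mathfrak m$, the geometric mean of the modulus on the unit torus, is multiplicative and is bounded by the supremum there. Mahler (1962) showed that the coefficients of a polynomial with partial degrees $n_1,n_2$ have absolute sum at most $2^{n_1+n_2}$ times its measure. Hence

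$$
|g||g'|\le2^{8k}\,\mathfrak m(\hat g)\,\mathfrak m(\hat g')\le2^{8k}\|gg'\|_\infty .\qquad∎
$$

The last lemma is the real form of the theorem of Motzkin and Taussky (1955). We adapt their induction so that eigenvalues stay real.

**Lemma B.2.** *A commuting pair $(X,Y)$ of real matrices with real eigenvalues is a limit of pairs in $\mathcal S_d$ in which each matrix has distinct non-zero eigenvalues.*

**Proof.** It suffices to approximate by $\mathcal S_d$, since the eigenvalues can then be perturbed in the common eigenbasis. We use induction on $d$.

If either matrix has two distinct eigenvalues, its generalized eigenspaces split the pair, and the induction hypothesis applies. Otherwise, subtract scalars so that both matrices are nilpotent. If $X$ has a single Jordan block, then $Y=g(X)$ for a real polynomial $g$. In that case, use $(X',g(X'))$ with $X'$ close to $X$ and diagonalizable over $\mathbb R$.

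In the remaining case, $U=\mathbb R^d/X\mathbb R^d$ has dimension at least two. A matrix commuting with $X$ has the same set of eigenvalues as the map it induces on $U$, because every $X^j\mathbb R^d/X^{j+1}\mathbb R^d$ is an equivariant quotient of $U$.

The images of the spaces $\ker X^j$ form a $Y$-invariant flag in $U$. Choose a basis adapted to this flag in which $Y$ is strictly triangular, and lift it to generators of Jordan chains for $X$. Let $F$ be the projection onto the first chain along the others. For $t\ne0$, the matrix $Y+tF$ commutes with $X$ and has exactly the eigenvalues $0$ and $t$. The first case applies to $(X,Y+tF)$, and we let $t\to0$. ∎
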